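# Optimal Complexity and an Exact Step-Size Threshold for the Robust Compressed Push-Pull Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Li and Pu proved that the robust compressed push-pull method (RCPP) converges linearly on directed networks under the Polyak-Łojasiewicz (PL) condition, with both relative and absolute compression errors. Their consensus step-sizes must shrink with the spectral gap and with the square of the compression factor $\delta$. For the same algorithm and assumptions, we replace these restrictions by one explicit threshold that does not depend on the network. For contractive compression the threshold is exact. The analysis also gives faster rates. On every strongly connected digraph of diameter $D$, RCPP with spanning-tree weights has iteration complexity $O(\kappa D\delta^{-1}\log(1/\varepsilon))$, where $\kappa$ is the condition number. This is worst-case optimal among zero-respecting methods, and it requires no inner communication loop.

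**Index Terms.** Decentralized optimization, communication compression, directed graph, gradient tracking, passivity, iteration complexity.

## I. Introduction

A group of $n\ge2$ agents on a directed network wishes to solve

$$\min_{x\in\mathbb R^p} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $f_i$ is private to agent $i$ and every message is compressed.

With exact messages, gradient tracking solves strongly convex instances of (1) at a linear rate [3]. The Push-Pull/AB method [4], [5] does so with one row-stochastic and one column-stochastic matrix. The network dependence of gradient tracking was sharpened in [6], [7], and You and Pu [8] showed that spanning trees make efficient mixing matrices.

Compressed methods usually transmit the difference between an iterate and a running estimate of it [9]. Examples include BEER [10] for symmetric weights and CPP [11] for directed graphs. Liao, Li and Pu [1] combined this idea with dynamic scaling [12] to obtain RCPP, which tolerates biased relative errors together with absolute errors. The sequel [2] covers general nonconvex objectives. Both analyses impose a chain of network-dependent step-size conditions. For symmetric weights with spectral gap $\theta$ and a $\delta$-contractive compressor with $\delta\le1/2$, the complexity they certify is at best of order $\kappa\delta^{-2}\theta^{-3}\log(1/\varepsilon)$.

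The work closest to our threshold concerns average consensus. Zhang, You and Xie [13, Theorem 1] showed that, for symmetric weights, the step-size of compressed gossip need not shrink with the gap. Toghani and Uribe [14] treated directed graphs and conjectured that their dependence on the gap could also be improved. Yang et al. [15] recently accelerated compressed averaging on undirected graphs to $O(\delta^{-1}\theta^{-1/2}\log(2/\theta)\log(1/\varepsilon))$ rounds, using an inner compression loop.

We strengthen [1, Theorem 1] in three ways.

- RCPP converges linearly on every admissible network when its consensus step-sizes are below an explicit, network-independent threshold and its gradient step-sizes obey a stated bound (Theorem 1).
- The complexity becomes linear in $1/\delta$, with the network factors in Table I (Corollary 1).
- The threshold cannot be raised for contractive compression (Theorem 2). Two further examples show that the rates for directed networks are tight in the senses of Propositions 1 and 2.

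**Table I.** Coefficient of $\log(1/\varepsilon)$ under the PL condition, up to constants.

| Reference | Weights | Absolute error | Complexity |
|---|---|---|---|
| BEER [10] | symmetric | no | $\kappa/(\delta\theta^3)$ |
| RCPP [1], [2] | general, shown for symmetric | yes | $\kappa/(\delta^2\theta^3)$ |
| This paper | symmetric | yes | $\kappa/(\delta\theta)$ |
| This paper | directed, doubly stochastic | yes | $\kappa/(\delta\theta^{3/2})$ |
| This paper | trees in any strongly connected digraph | yes | $\kappa D/\delta$ |
| Lower bound | any weights on a directed cycle | not needed | $\kappa D/\delta$ |

The proof uses passivity and small-gain arguments, which are classical in control [16]. Exponentially weighted small-gain estimates were applied to gradient tracking in [3]. The new step is a network-independent bound on the gain from compression errors to iterate increments, valid even for nonsymmetric and reducible matrices.

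Sections II and III recall the assumptions and the algorithm. Section IV contains the convergence results, Section V the worst-case examples, and Section VI the conclusions.

### A. Notation

The rows of $X,Y\in\mathbb R^{n\times p}$ are the local decision variables and gradient trackers. Row $i$ of $\nabla F(X)$ is $\nabla f_i(x_i)$.

For a positive vector $w$, let $\|Z\|_w^2=\sum_iw_i\|z_i\|^2$, where $z_i$ is row $i$ of $Z$, and let $1/w$ be the entrywise reciprocal. The Frobenius norm is $\|Z\|=\|Z\|_{\mathbf 1}$. Induced norms are written $\|H\|_{w\to w'}$. The spectral norm is $\|H\|_2$, and $\|H\|_\infty$ is the largest absolute row sum. For a sequence, $\Delta Z^k=Z^{k+1}-Z^k$.

A nonnegative matrix $P$ induces the digraph with an edge $j\to i$ whenever $P_{ij}>0$. The roots of its spanning trees form the set $\mathcal R_P$.

## II. Problem Formulation

All three assumptions are those of [1].

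### A. Communication graphs and objective functions

**Assumption 1.** The matrix $\mathbf R$ is row stochastic and $\mathbf C$ is column stochastic. Both are supported on a strongly connected digraph $\mathcal G$, with self-loops allowed, and $\mathcal R_{\mathbf R}\cap\mathcal R_{\mathbf C^\top}\ne\emptyset$.

There are then unique nonnegative vectors $u_R,u_C$, each summing to $n$, with $u_R^\top\mathbf R=u_R^\top$ and $\mathbf Cu_C=u_C$. Their supports are $\mathcal R_{\mathbf R}$ and $\mathcal R_{\mathbf C^\top}$ [4].

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, $f$ attains its minimum $f^*$, and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.

Without loss of generality $0<\mu\le L$. We put $\kappa=L/\mu$.

### B. The compression assumption

**Assumption 3.** There are $C,\sigma,\sigma_r\ge0$, $r>0$ and $\delta\in(0,1]$ such that, for all $v$,

$$\mathbb E\|\mathcal C(v)-v\|^2\le C\|v\|^2+\sigma^2,\qquad \mathbb E\|\mathcal C(v)/r-v\|^2\le(1-\delta)\|v\|^2+\sigma_r^2 .$$

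Each call satisfies these bounds conditionally on the past. Different agents need not compress independently. We call the case $r=1$, $C=1-\delta$ *contractive*.

## III. The Robust Compressed Push-Pull Method

Given scales $s_k>0$, let $\mathcal Q_k(v)=s_k\mathcal C(v/s_k)$, applied row by row. This operator satisfies Assumption 3 with $s_k\sigma$ and $s_k\sigma_r$ in place of $\sigma$ and $\sigma_r$.

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_i\ge0$. RCPP starts from any $X^0$, with $Y^0=\nabla F(X^0)$ and $H_x^0=H_y^0=0$, and iterates

$$
\begin{aligned}
\widetilde X^k&=X^k-\Lambda Y^k, & \widehat X^k&=H_x^k+\mathcal Q_k(\widetilde X^k-H_x^k),\\
H_x^{k+1}&=(1-\alpha_x)H_x^k+\alpha_x\widehat X^k, & X^{k+1}&=\widetilde X^k-\gamma_x(I-\mathbf R)\widehat X^k,\\
\widetilde Y^k&=Y^k+\nabla F(X^{k+1})-\nabla F(X^k), & \widehat Y^k&=H_y^k+\mathcal Q_k(\widetilde Y^k-H_y^k),\\
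H_y^{k+1}&=(1-\alpha_y)H_y^k+\alpha_y\widehat Y^k, & Y^{k+1}&=\widetilde Y^k-\gamma_y(I-\mathbf C)\widehat Y^k.
\end{aligned}\tag{2}
$$

The implementation in [1, Algorithm 1] sends only compressor outputs, in two rounds per iteration.

Write $G^k=\nabla F(X^k)$, $\bar x^k=u_R^\top X^k/n$ and $g^k=\nabla f(\bar x^k)$, the last two as row vectors. From (2),

$$\mathbf 1^\top Y^k=\mathbf 1^\top G^k,\qquad \bar x^{k+1}=\bar x^k-\tfrac1nu_R^\top\Lambda Y^k.\tag{3}$$

## IV. Convergence Analysis

We bound the optimization error $\Omega_o^k=\mathbb E[f(\bar x^k)-f^*]$, the consensus error $\Omega_c^k=\mathbb E\|X^k-\mathbf 1\bar x^k\|^2$, and $\mathbb E\|Y^k\|^2$. Assumptions 1–3 hold throughout.

For $\star\in\{x,y\}$ and $\alpha_\star\in(0,1/r]$, define the threshold

$$\gamma_\star^*=\frac{\beta_\star}{\beta_\star+2\sqrt C},\qquad\text{where }\ \beta_\star=\alpha_\star r\big(1-\sqrt{1-\delta}\big).\tag{4}$$

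We assume $0<\gamma_\star<\gamma_\star^*$ and fix a margin $\eta\in(0,1)$ with $\gamma_\star\le(1-\eta)\gamma_\star^*$ for both indices. Then $2\gamma_\star\sqrt C\le(1-\eta-\gamma_\star)\beta_\star$, so

$$1-\gamma_\star\ge\eta,\qquad \frac{2\gamma_\star\sqrt C}{1-\gamma_\star}\le(1-\eta)\beta_\star.\tag{5}$$

Put $\underline\gamma=\min\{\gamma_x,\gamma_y\}$. The symbol $\lesssim$ hides a factor that depends only on $\eta$.

To treat both halves of (2) at once, let $(P,u,\gamma)$ denote either $(\mathbf R,u_R,\gamma_x)$ or $(\mathbf C^\top,u_C,\gamma_y)$. An index $x$ or $y$ identifies the choice when needed. Set

$$J=\mathbf 1u^\top/n,\qquad \Pi=I-J,\qquad A=\gamma(I-P),\qquad P_\gamma=I-A.$$

Let $\tau\ge1$ satisfy, for both choices,

$$\|P_\gamma^k\Pi\|_\infty\le4e^{-\gamma k/\tau}\qquad(k\ge0).\tag{6}$$

If $P$ is doubly stochastic, the spectral norm may be used in (6) instead.

**Lemma 1.** Such a $\tau$ exists. If $\gamma_x,\gamma_y\le1/2$, the following values are valid.

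1. Any integer $\tau\ge1$ with $\|P_{1/2}^\tau\Pi\|_\infty\le1/2$ for both matrices.
2. $\tau=1/\theta$, where $\theta=\min_P(1-\|P_{1/2}\Pi\|_2)>0$, if both matrices are doubly stochastic.
3. $\tau=2D$, if $P^D=J$ for both matrices.

*Proof.* See Appendix C.

The vector $u$ may have zero or very small entries, so we regularize it in the manner of PageRank:

$$\xi=\frac{\eta^2}{400\tau},\qquad a^\top=\frac12u^\top+\frac\xi2\sum_{j\ge0}(1+\xi)^{-j-1}\mathbf 1^\top P^j .$$

Summing the series and shifting its index give

$$a^\top\mathbf 1=n,\qquad a\ge u/2,\qquad a\ge\tfrac\xi4\mathbf 1,\qquad a^\top P\le(1+\xi)a^\top-\tfrac\xi2\mathbf 1^\top.\tag{7}$$

Let $a_+$ and $a_-$ be the largest and smallest entries of the two vectors $a^x,a^y$. Define

$$\psi=\frac{a_+}{\sqrt{a_-}},\qquad \hat\lambda=\max_i\lambda_i,\qquad \bar\lambda=\frac{u_R^\top\Lambda u_C}{n},\qquad \omega=\frac{n\bar\lambda}{\|\Lambda^{1/2}u_R\|\,\|\Lambda^{1/2}u_C\|}.$$

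As in [1], we require $\bar\lambda>0$. Then $\omega\in(0,1]$ and $1\le\psi\le40n\sqrt\tau/\eta$. For doubly stochastic weights, $a=\mathbf 1$ and $\psi=1$. If also $\Lambda=\lambda I$, then $\omega=1$.

The rate is the number $\rho\in(0,1)$ given by

$$\rho^2=1-\tfrac12\min\{\bar\lambda\mu,\ \eta^2\beta_x,\ \eta^2\beta_y\}.$$

Lemmas 2–5 assume

$$\bar\lambda L\le\underline\gamma\,\xi,\tag{8}$$

which implies $1-\rho\le1-\rho^2\le\gamma\xi$.

For a horizon $K$, define

$$[\![Z]\!]_w^2=\sum_{k=0}^K\rho^{-2k}\mathbb E\|Z^k\|_w^2,\qquad \Phi^2=\Phi_0^2+(\sigma^2+\sigma_r^2)\sum_{k=0}^K\rho^{-2k}s_k^2,$$

where $\Phi_0^2=\Omega_o^0+\|X^0\|^2+\|Y^0\|^2$. We omit the subscript for unweighted norms. Constants in $O(\Phi)$ may depend on the network, on $L,\mu,C,\delta,r,\eta,\tau$, and on $\Lambda,\alpha_\star,\gamma_\star$. They do not otherwise depend on the $f_i$, nor on $K$, $p$, $X^0$ or $\{s_k\}$.

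The network acts through the transfer functions

$$S(z)=\sum_{j\ge0}z^{-j-1}P_\gamma^j\Pi,\qquad M=AS,\qquad N=I-M,\qquad W=AN=(z-1)M.$$

The norm of a transfer function means its maximum over $|z|=\rho$. The last bound in the next lemma determines the threshold.

**Lemma 2.** With $T=40\tau/\gamma$,

$$\|S\|_{a\to a}\le T,\qquad \|M\|_{a\to w},\ \|N\|_{a\to w}\lesssim\sqrt\tau\quad\text{for }w\in\{a,\mathbf 1\},$$

$$\|W\|_{a\to a}\le(1+\eta)\frac{2\gamma}{1-\gamma}.$$

*Proof.* See Appendix D.

Let $E_x=\widetilde X-\widehat X$ and $E_y=\widetilde Y-\widehat Y$ be the compression errors.

**Lemma 3.** We have

$$[\![E_x]\!]_{a^x}\le\frac{[\![N_x\Lambda Y]\!]_{a^x}}{\eta^2\gamma_x}+O(\Phi),\qquad [\![E_y]\!]_{1/a^y}\le\frac{[\![N_y^\top\Delta G]\!]_{1/a^y}}{\eta^2\gamma_y}+O(\Phi).$$

*Proof.* See Appendix E.

The next lemma couples the two halves of the algorithm through $V=\Lambda^{1/2}Y$.

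**Lemma 4.** Suppose that, for both matrices and for $w\in\{a,\mathbf 1\}$,

$$\|\Lambda^{1/2}\|_{\mathbf 1\to w},\ \|M\Lambda^{1/2}\|_{\mathbf 1\to w},\ \|J\Lambda^{1/2}\|_2\le\Gamma,\qquad \|S\Lambda^{1/2}\|_2\le\Sigma.$$

Put $\chi=L\Gamma\big(\Sigma+\Gamma\sqrt{\tau/a_-}\,/\underline\gamma\big)$. Then

$$[\![V-\Lambda^{1/2}u_Cg]\!]\lesssim\chi[\![V]\!]+O(\Phi),\tag{9}$$

$$[\![\Pi_xX]\!]+[\![Y]\!]=O\big([\![V]\!]+[\![g]\!]+\Phi\big).\tag{10}$$

*Proof.* See Appendix F.

**Lemma 5.** With $d^k=u_R^\top\Lambda Y^k/(n\bar\lambda)$, we have $[\![g]\!]^2\le2[\![d-g]\!]^2+4\Omega_o^0/\bar\lambda$.

*Proof.* See Appendix G.

These lemmas lead to the main result.

**Theorem 1.** For each $\eta\in(0,1)$ there is $c_\eta>0$, depending only on $\eta$, with the following property. Let Assumptions 1–3 hold, let $\bar\lambda>0$, and let

$$\alpha_\star\in(0,1/r],\qquad 0<\gamma_\star\le(1-\eta)\gamma_\star^*\qquad(\star=x,y).$$

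Suppose that one of the following holds.

- **(a)** The weights are arbitrary and $\hat\lambda\le c_\eta\,\omega\underline\gamma/(L\psi\tau^{3/2})$.
- **(b)** $\mathbf R$ and $\mathbf C$ are symmetric and $\hat\lambda\le c_\eta\,\omega\underline\gamma/(L\tau)$.
- **(c)** $\mathcal R_{\mathbf R}=\mathcal R_{\mathbf C^\top}=\{1\}$, $\lambda_i=0$ for $i\ne1$, and $\bar\lambda=n\lambda_1\le c_\eta\,\underline\gamma/(L\tau)$.

Then, for every positive sequence $\{s_k\}$,

$$\Omega_o^k+\Omega_c^k+\mathbb E\|Y^k\|^2=O\Big(\rho^{2k}\Phi_0^2+(\sigma^2+\sigma_r^2)\sum_{j=0}^k\rho^{2(k-j)}s_j^2\Big).\tag{11}$$

In particular, if $s_k^2\le c_0c^k$ with $c\in(\rho^2,1)$, all three quantities are $O(c^k)$.

*Proof.* See Appendix H.

Any compressor in Assumption 3 becomes contractive, with absolute error $\sigma_r$, when its output is divided by $r$. This division does not change the transmitted messages. Complexities below are stated as $\varepsilon\to0$, since the prefactor in (11) only adds a term independent of $\varepsilon$.

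**Corollary 1.** Run RCPP with the compressor $\mathcal C/r$ and

$$\alpha_x=\alpha_y=1,\qquad \gamma_x=\gamma_y=\delta/8,\qquad s_k^2\le c_0\big(\tfrac{1+\rho^2}2\big)^k .$$

With suitable $\Lambda$, the left side of (11) falls below $\varepsilon$ within

1. $O(\kappa\delta^{-1}\theta^{-3/2}\log(1/\varepsilon))$ iterations for doubly stochastic weights;
2. $O(\kappa\delta^{-1}\theta^{-1}\log(1/\varepsilon))$ iterations for symmetric weights;
3. $O(\kappa\delta^{-1}D\log(1/\varepsilon))$ iterations on any strongly connected digraph of diameter $D$, with shortest-path tree weights.

The constants in these three bounds are absolute.

*Proof.* Here $\beta_\star\ge\delta/2$ and $\gamma_\star^*=\delta/(1+\sqrt{1-\delta})^2\ge\delta/4$, so $\eta=1/2$ is admissible. For the first two claims, take $\tau=1/\theta$ and the largest $\Lambda=\lambda I$ allowed by (a) or (b).

For the third, set $\mathbf R_{11}=\mathbf C_{11}=1$. For each $i\ne1$, set $\mathbf R_{ij}=1$ for one predecessor $j$ of $i$ on a shortest path from $1$ to $i$. Likewise set $\mathbf C_{ji}=1$ for one successor $j$ of $i$ on a shortest path from $i$ to $1$. All other entries are zero. Then $P^D=J$ for both matrices, so $\tau=2D$. Take the largest step-size allowed by (c). ∎

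**Remark 1.** Without the division by $r$, take $\alpha_\star=1/r$ and $\gamma_\star=\gamma_\star^*/2$. The same bounds hold with $(1+\sqrt C)/\delta$ in place of $1/\delta$. The corresponding factor for large $C$ in [2, Remark 4] is $C^{2.5}/\delta^2$.

## V. Worst-Case Examples

All examples in this section use a directed cycle. The first shows that (4) is exact, as a function of $C$, $\delta$ and $\alpha_\star r$, whenever $C<1$ or $\alpha_\star r=1$. This includes every contractive case.

**Theorem 2.** Fix $C\ge0$, $\delta\in(0,1]$, an index $\star\in\{x,y\}$ and the product $\alpha_\star r\in(0,1]$. Suppose that either

- **(i)** $\alpha_\star r=1$ and $\gamma_\star\ge\gamma_\star^*$, or
- **(ii)** $C<1$ and $\gamma_\star>\gamma_\star^*$.

Then there is an instance satisfying Assumptions 1–3, with $\sigma=\sigma_r=0$, on which $\Omega_c^k+\|Y^k\|^2\not\to0$. This holds for every $\Lambda$, every $\{s_k\}$, and all values of the remaining parameters.

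*Proof.* See Appendix I.

The exponent $3/2$ in Corollary 1 is also necessary when common step-sizes are used.

**Proposition 1.** Let $\mathbf R=\mathbf C$ be the cyclic shift, so that $\theta=1-\cos(\pi/n)$, with $n$ larger than an absolute constant. Let $\gamma_x=\gamma_y=\gamma\in(0,1)$ and $\Lambda=\lambda I$ with $\lambda>0$, and use the identity compressor. Consider

$$f_i(x)=\tfrac12\big(Lx_{(1)}^2+\mu x_{(2)}^2\big)+b_ix_{(1)} .$$

If $\Omega_c^k+\|Y^k\|^2\to0$ for all $b$ and $X^0$, then $\lambda L\le72\gamma\tan^3(\pi/n)$.

*Proof.* See Appendix J.

The identity belongs to every contractive class, and Theorem 2 forces a network-independent choice of $\gamma$ to satisfy $\gamma\le\gamma^*\le\delta$. The second coordinate of $\bar x^k$ contracts by exactly $1-\lambda\mu$. Such parameter choices therefore need $\Omega(\kappa\delta^{-1}\theta^{-3/2}\log(1/\varepsilon))$ iterations.

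Finally, call a method *zero-respecting* if it starts from zero and each agent uses only coordinates that have been nonzero in its own gradients or received messages. RCPP with $X^0=0$ is such a method. The next bound combines the hard function of [17], [18] with the network argument of [19] and the random-loss argument of [20]. We include it to certify optimality and claim no new technique for it.

**Proposition 2.** Let $n$ be a multiple of $4$, let $\delta\in(0,1]$ and $\varepsilon<1/200$, and let $\kappa$ exceed an absolute constant. On the directed cycle, where $D=n-1$, there is an instance with condition number at most $\kappa$ and a contractive compressor for which every zero-respecting method needs $\Omega(\kappa D\delta^{-1}\log(1/\varepsilon))$ rounds to reach $\mathbb E[f(x)-f^*]\le\varepsilon(f(0)-f^*)$.

*Proof.* See Appendix K.

## VI. Conclusions

The consensus step-sizes of RCPP can be chosen from the compressor alone, up to the threshold (4). With spanning-tree weights, the method has the optimal worst-case dependence on the condition number, the diameter and the compression factor. We have not determined the exact threshold when $C\ge1$ and $\alpha_\star r<1$, and we do not claim that the factor $\psi/\omega$ in Theorem 1(a) is sharp.

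## Appendix: Proofs

### A. Supplementary facts

Identify a sequence with the formal series $\sum_{k\ge0}Z^kz^{-k}$. A *filter* is a series $H(z)=\sum_{j\ge0}H_jz^{-j}$ with deterministic coefficients and $\sum_j\rho^{-j}\|H_j\|_2<\infty$. It acts by convolution. We use three standard facts:

$$[\![HZ]\!]_{w'}\le\|H\|_{w\to w'}[\![Z]\!]_w,\qquad \|H^\top\|_{1/w'\to1/w}=\|H\|_{w\to w'},\tag{12}$$

and, for a matrix $H$,

$$\|H\|_{a\to a}^2\le\|H\|_\infty\,\max_j\frac1{a_j}\sum_ia_i|H_{ij}|.\tag{13}$$

For the first, truncate $Z$ after time $K$, apply Parseval's identity to $\rho^{-k}Z^k$ on each sample path, and take expectations. The second is duality. The third follows from Cauchy–Schwarz in each row.

All iterates have finite second moments by induction, so every finite-horizon norm below is finite.

### B. Some algebraic results

The $X$-recursion has the form

$$\widetilde Z^k=Z^k+B^k,\qquad Z^{k+1}=P_\gamma\widetilde Z^k+AE^k,$$

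with $B=-\Lambda Y$. Regard $Z^0$ as a sequence supported at time zero. Then

$$\widetilde Z=(zI-P_\gamma)^{-1}\big(z(B+Z^0)+AE\big).$$

Multiplying $(zI-P_\gamma)^{-1}$ by $\Pi$, by $A$ and by $z-1$ gives $S$, $M$ and $N$, respectively. Since $\Delta Z=B-A\widetilde Z+AE$, we obtain

$$(1-z^{-1})\widetilde Z=N(B+Z^0)+z^{-1}WE,\tag{14}$$

$$\Delta Z=B-zM(B+Z^0)+WE,\tag{15}$$

$$\Pi Z=(zS-\Pi)B+zSZ^0+ME.\tag{16}$$

The same identities hold for $Y$, with $B=\Delta G$ and all network matrices transposed. Both $zS$ and $zM$ are filters, and

$$zS-\Pi=P_\gamma S,\qquad (z-1)S=\Pi-M.\tag{17}$$

### C. Proof of Lemma 1

The stochastic matrix $P_\gamma$ has a positive diagonal and a single closed class, so $P_\gamma^k\to J$. Also $\|P_\gamma^k\Pi\|_\infty\le2$ for all $k$. If $\|P_\gamma^t\Pi\|_\infty\le1/2$, submultiplicativity gives $\|P_\gamma^k\Pi\|_\infty\le4\cdot2^{-k/t}$. Hence $\tau$ exists.

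We use $1-2^{-1/t}\ge1/(2t)$ for $t\ge1$. For claim 1, write $P_\gamma^k=\mathbb E[P_{1/2}^{\,j}]$ with $j\sim\mathrm{Bin}(k,2\gamma)$. Then $\|P_\gamma^k\Pi\|_\infty\le4\,\mathbb E[2^{-j/\tau}]\le4e^{-\gamma k/\tau}$.

For claim 2, $\|P_{1/2}v\|^2\le\|v\|^2-\frac14\|(I-P)v\|^2$ shows that $\theta>0$. Moreover $\|P_\gamma\Pi\|_2\le(1-2\gamma)+2\gamma(1-\theta)=1-2\gamma\theta$.

For claim 3, take $j\sim\mathrm{Bin}(k,\gamma)$. Then $\|P_\gamma^k\Pi\|_\infty\le2\Pr(j<D)\le4\,\mathbb E[2^{-j/D}]\le4e^{-\gamma k/(2D)}$. ∎

### D. Proof of Lemma 2

*1) The bound on $S$.* By (7), $a^\top(P_\gamma^k+J)\le3e^{\gamma\xi k}a^\top$. Combining this with (6) and (13) gives

$$\|P_\gamma^k\Pi\|_{a\to a}\le4e^{-\gamma k/(4\tau)}.$$

If the spectral norm is used in (6), this is immediate because $a=\mathbf 1$. Since $e^{-\gamma/(4\tau)}\le1-\gamma/(5\tau)$ and $\rho\ge1-\gamma\xi$,

$$\|S\|_{a\to a}\le\sum_{k\ge0}4\rho^{-k-1}e^{-\gamma k/(4\tau)}=\frac4{\rho-e^{-\gamma/(4\tau)}}\le T.\tag{18}$$

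We also have $\|\Pi\|_{a\to a}\le4$ and $\gamma\xi T\le1/10$.

*2) An energy inequality.* For $v\in\mathbb C^n$, Jensen's inequality and (7) give $\|Pv\|_a^2\le(1+\xi)\|v\|_a^2-\frac\xi2\|v\|^2$. Substituting $Pv=v-Av/\gamma$ yields

$$\frac1\gamma\|Av\|_a^2+\frac{\gamma\xi}2\|v\|^2\le2\operatorname{Re}\langle Av,v\rangle_a+\gamma\xi\|v\|_a^2.\tag{19}$$

In particular,

$$\frac{1-\gamma}\gamma\|Av\|_a^2\le(1+\gamma\xi)\|v\|_a^2-\|P_\gamma v\|_a^2.\tag{20}$$

*3) The weighted bounds on $M$ and $N$.* Fix $|z|=\rho$ and a vector $\zeta$ with $\|\zeta\|_a=1$. Take $v=S\zeta$. By (17), $P_\gamma v=zv-\Pi\zeta$, so $\|P_\gamma v\|_a^2\ge\rho^2\|v\|_a^2-8\|v\|_a$. Now (20) gives

$$\frac{1-\gamma}\gamma\|M\zeta\|_a^2\le2\gamma\xi T^2+8T\le9T.$$

Thus $\|M\zeta\|_a\le19\sqrt{\tau/\eta}$ and $\|N\zeta\|_a\le20\sqrt{\tau/\eta}$.

*4) The bound on $W$.* Take $v=N\zeta=\zeta-M\zeta$ in (19), so that $Av=W\zeta=(z-1)M\zeta$. The identity $2\operatorname{Re}(z-1)=\rho^2-1-|z-1|^2$ gives

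$$-2\operatorname{Re}\langle W\zeta,M\zeta\rangle_a\le\|W\zeta\|_a^2+\gamma\xi\|M\zeta\|_a^2.$$

By step 3, $\gamma\xi(\|M\zeta\|_a^2+\|N\zeta\|_a^2)\le2\gamma\eta$. Hence

$$\frac{1-\gamma}\gamma\|W\zeta\|_a^2+\frac{\gamma\xi}2\|N\zeta\|^2\le2\|W\zeta\|_a+2\gamma\eta.$$

Put $t=\frac{1-\gamma}{2\gamma}\|W\zeta\|_a$ and multiply by $\frac{1-\gamma}{4\gamma}$. Using $\eta\le1-\gamma\le1$, we get

$$t^2+\frac{\eta\xi}8\|N\zeta\|^2\le t+\frac\eta2.$$

This implies $t\le1+\eta$, which is the bound on $W$.

*5) The unweighted bounds.* Since $t-t^2\le1/4$, the last display also gives $\|N\zeta\|^2\le6/(\eta\xi)\lesssim\tau$. By (7), $\|\zeta\|^2\le4/\xi$. Therefore $\|M\zeta\|\le\|\zeta\|+\|N\zeta\|\lesssim\sqrt\tau$. ∎

### E. Proof of Lemma 3

Consider the $X$-recursion, drop the index $x$, and use the weight $a$ in all norms. Let $U^k=\widetilde X^k-H^k$ and $Q^k=\mathcal Q_k(U^k)$. Then $E=U-Q$ and $H^{k+1}=H^k+\alpha Q^k$.

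Write $U-\alpha Q=(1-\alpha r)U+\alpha r(U-Q/r)$. Applying Assumption 3 row by row, followed by Minkowski's inequality, gives

$$[\![E]\!]_a\le\sqrt C\,[\![U]\!]_a+O(\Phi),\qquad [\![U-\alpha Q]\!]_a\le(1-\beta)[\![U]\!]_a+O(\Phi).$$

Since $H^0=0$, identity (14) yields

$$U=N(B+X^0)+z^{-1}\big(WE+U-\alpha Q\big).$$

The filter $z^{-1}$ has norm $1/\rho$. Lemma 2 and (5) give $\sqrt C\,\|W\|_{a\to a}\le(1-\eta^2)\beta$. Therefore

$$\rho[\![U]\!]_a\le[\![NB]\!]_a+(1-\eta^2\beta)[\![U]\!]_a+O(\Phi).$$

Because $1-\rho\le\eta^2\beta/2$, it follows that $[\![U]\!]_a\le2[\![NB]\!]_a/(\eta^2\beta)+O(\Phi)$. The first claim follows from $2\sqrt C/\beta\le1/\gamma$.

For $Y$, repeat the argument with the weight $1/a^y$. By (12), $W_y^\top$ has the required gain in that norm. ∎

### F. Proof of Lemma 4

*1) Decision variables.* Here $B=-\Lambda^{1/2}V$ and $\|N_x\Lambda^{1/2}\|_{\mathbf 1\to a^x}\le2\Gamma$. Lemma 3 gives

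$$[\![E_x]\!]_{a^x}\lesssim\gamma_x^{-1}\Gamma[\![V]\!]+O(\Phi).$$

Insert this into (15) and (16). Using $\|W_x\|_{a^x\to a^x}\lesssim\gamma_x$ and $\|M_x\|_{a^x\to\mathbf 1}\lesssim\sqrt\tau$, we obtain

$$[\![\Delta X]\!]_{a^x}\lesssim\Gamma[\![V]\!]+O(\Phi),\qquad [\![\Pi_xX]\!]\lesssim\big(\Sigma+\Gamma\sqrt\tau/\underline\gamma\big)[\![V]\!]+O(\Phi).\tag{21}$$

*2) Compression of the trackers.* Smoothness gives $[\![\Delta G]\!]\le La_-^{-1/2}[\![\Delta X]\!]_{a^x}$. By (12) and Lemma 2, $\|N_y^\top\|_{\mathbf 1\to1/a^y}\lesssim\sqrt\tau$. Lemma 3 then yields

$$[\![E_y]\!]_{1/a^y}\lesssim\frac{L\Gamma\sqrt{\tau/a_-}}{\underline\gamma}[\![V]\!]+O(\Phi).\tag{22}$$

*3) The trackers.* Split $G=\bar G+G_\perp$, where $\bar G^k=\nabla F(\mathbf 1\bar x^k)$. Smoothness and (3) give

$$\|G_\perp^k\|\le L\|\Pi_xX^k\|,\qquad \|\Delta\bar G^k\|\le L\|J_x\Lambda Y^k\|\le L\Gamma\|V^k\|.\tag{23}$$

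By (3), $J_y^\top Y=u_Cg+J_y^\top G_\perp$. Add this to the $Y$-version of (16). Then substitute $\Delta G_\perp=(z-1)G_\perp-zG_\perp^0$ and use $(z-1)(zS-\Pi)=\Pi-zM$, which follows from (17). The result is

$$
\begin{aligned}
Y-u_Cg={}&(I-zM_y^\top)G_\perp+(zS_y^\top-\Pi_y^\top)\Delta\bar G+M_y^\top E_y\\
&+zS_y^\top\big(G^0-(I-A_y^\top)G_\perp^0\big).
\end{aligned}\tag{24}
$$

The last term has norm $O(\Phi)$. Multiply (24) by $\Lambda^{1/2}$ and apply (12):

$$[\![V-\Lambda^{1/2}u_Cg]\!]\le2\Gamma[\![G_\perp]\!]+(\Sigma+2\Gamma)[\![\Delta\bar G]\!]+\Gamma[\![E_y]\!]_{1/a^y}+O(\Phi).$$

Since $a_-\le1$ and $\underline\gamma\le1\le\tau$, estimates (21)–(23) prove (9). The same estimates, applied to (24) without the factor $\Lambda^{1/2}$, prove (10). ∎

### G. Proof of Lemma 5

By (3), $\bar x^{k+1}=\bar x^k-\bar\lambda d^k$. Smoothness and $\bar\lambda L\le1$ give

$$f(\bar x^{k+1})\le f(\bar x^k)-\tfrac{\bar\lambda}2\|g^k\|^2+\tfrac{\bar\lambda}2\|d^k-g^k\|^2.$$

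Apply the PL condition to half of the negative term, and use $1-\bar\lambda\mu/2\le\rho^2$:

$$\Omega_o^{k+1}\le\rho^2\Omega_o^k-\tfrac{\bar\lambda}4\mathbb E\|g^k\|^2+\tfrac{\bar\lambda}2\mathbb E\|d^k-g^k\|^2.$$

Multiply by $\rho^{-2k}$, sum over $0\le k\le K$, and use $\Omega_o^{K+1}\ge0$. ∎

### H. Proof of Theorem 1

By (7), $\bar\lambda\le2a_+\hat\lambda$. Each of (a)–(c) therefore gives $\bar\lambda L\le2c_\eta\underline\gamma/\tau$, so (8) holds if $c_\eta\le\eta^2/800$. We next show that $\chi\lesssim c_\eta\omega$ in each case.

*Case (a).* We have $\|\Lambda^{1/2}\|_{\mathbf 1\to a}\le\sqrt{a_+\hat\lambda}$ and $\|J\|_2=\|u\|/\sqrt n\le\sqrt{2a_+}$. By Lemma 2, we may take

$$\Gamma\lesssim\sqrt{\tau a_+\hat\lambda},\qquad \Sigma\lesssim\frac\tau{\underline\gamma}\sqrt{a_+\hat\lambda/a_-}.$$

Hence $\chi\lesssim L\hat\lambda\psi\tau^{3/2}/\underline\gamma$.

*Case (b).* Here $a=\mathbf 1$ and $M(z)$ is normal. Its nonzero eigenvalues are $b/(z-1+b)$, where $b\in(0,2\gamma]$ ranges over the nonzero eigenvalues of $A$. By (6), $1-|1-b|\ge\gamma/(2\tau)\ge2(1-\rho)$. Also $2-b\ge2\eta\ge\eta b$. Therefore

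$$|z-1+b|\ge\rho-|1-b|\ge\tfrac12\min\{b,2-b\}\ge\eta b/2,$$

and $\|M\|_2\le2/\eta$. We may take $\Gamma\lesssim\sqrt{\hat\lambda}$ and $\Sigma\lesssim\tau\sqrt{\hat\lambda}/\underline\gamma$. Hence $\chi\lesssim L\hat\lambda\tau/\underline\gamma$.

*Case (c).* Let $\mathbf e_1$ be the first coordinate vector. Here $u_R=u_C=n\mathbf e_1$, $\omega=1$ and $P_{11}=1$. Only the first columns of $I$, $J$, $M$ and $S$ enter $\Gamma$ and $\Sigma$. We have $J\mathbf e_1=\mathbf 1$. By (6) and the sum in (18), every entry of $S(z)\mathbf e_1$ has modulus at most $T$.

Since $P_\gamma\mathbf e_1\ge\mathbf e_1$, the vectors $P_\gamma^k\mathbf e_1$ are entrywise nondecreasing in $k$. All coefficients of

$$M(z)\mathbf e_1=\sum_{k\ge0}z^{-k-1}\big(P_\gamma^k-P_\gamma^{k+1}\big)\mathbf e_1$$

are therefore nonpositive. Using (17) at $z=\rho$,

$$|(M(z)\mathbf e_1)_i|\le|(M(\rho)\mathbf e_1)_i|\le1+(1-\rho)T\le2.$$

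Both $a$ and $\mathbf 1$ sum to $n$, so we may take $\Gamma=2\sqrt{\bar\lambda}$ and $\Sigma=40\tau\sqrt{\bar\lambda}/\underline\gamma$. Since $1/a_-\le4/\xi\lesssim\tau$, we get $\chi\lesssim L\bar\lambda\tau/\underline\gamma$.

*Conclusion.* None of the factors hidden in $\lesssim$ depends on $c_\eta$. Choose $c_\eta$ so small that the coefficient of $[\![V]\!]$ in (9) is at most $\omega/8$. Put $V'=V-\Lambda^{1/2}u_Cg$. Since $[\![V]\!]\le[\![V']\!]+\|\Lambda^{1/2}u_C\|\,[\![g]\!]$,

$$[\![V']\!]\le\tfrac\omega4\|\Lambda^{1/2}u_C\|\,[\![g]\!]+O(\Phi).$$

Now $d-g=u_R^\top\Lambda^{1/2}V'/(n\bar\lambda)$, so the definition of $\omega$ gives $[\![d-g]\!]\le\frac14[\![g]\!]+O(\Phi)$. Lemma 5 then yields $[\![g]\!]=O(\Phi)$. Consequently $[\![V]\!]=O(\Phi)$, and (10) gives $[\![\Pi_xX]\!]+[\![Y]\!]=O(\Phi)$.

Keep only the term $k=K$ in these norms and use $\Omega_o^K\le\mathbb E\|g^K\|^2/(2\mu)$. Since $K$ is arbitrary, (11) follows. The last assertion is a geometric sum. ∎

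### I. Proof of Theorem 2

Let $\mathbf R=\mathbf C$ be the cyclic shift, and let $f_i(x)=\frac12x_{(1)}^2+b_ix_{(2)}$ on $\mathbb R^2$, with $\sum_ib_i=0$. Assumption 2 holds with $L=\mu=1$. Put $q=\sqrt{1-\delta}$ and use the compressor $\mathcal C(v)=\varsigma v$, where

$$\text{(i)}\quad\varsigma=1+\sqrt C,\ \ r=\frac\varsigma{1+q};\qquad\qquad\text{(ii)}\quad\varsigma=1-\sqrt C,\ \ r=\frac\varsigma{1-q}.$$

Assumption 3 holds with $\sigma=\sigma_r=0$, and $\mathcal Q_k=\mathcal C$.

If $\star=y$, let $v^k$ be the second column of $Y^k$, so that $v^0=b$. If $\star=x$, take $b=0$. The second column of $Y^k$ then vanishes, and we let $v^k$ be the second column of $X^k$. In either case $v^0$ can be any zero-sum vector. Dropping the index $\star$,

$$v^{k+1}=v^k-\gamma(I-\mathbf R)\big(h^k+\varsigma(v^k-h^k)\big),\qquad h^{k+1}=h^k+\alpha\varsigma(v^k-h^k),\qquad h^0=0.$$

No other parameter appears, and $v^k$ keeps zero sum.

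On a Fourier mode where $I-\mathbf R$ has eigenvalue $\ell\ne0$, this is a $2\times2$ linear recursion. Its eigenvalues are $1+s$, where

$$s^2+\varsigma(\alpha+\gamma\ell)s+\alpha\varsigma\gamma\ell=0.\tag{25}$$

Suppose $v^k\to0$ on this mode. Since $|1-\alpha\varsigma|<1$, also $h^k\to0$. The initial state $(1,0)$ and its image span $\mathbb C^2$, because $\alpha\varsigma\ne0$. Both eigenvalues must then lie in the open unit disk.

It therefore suffices to find a root with $|1+s|\ge1$. The real or imaginary part of the mode then supplies a real initial vector.

In case (i), take $n=2$, so that $\ell=2$ and $\alpha\varsigma=1+q$. At $s=-2$, the left side of (25) equals $2[(1-q)-\gamma(1-q+2\sqrt C)]\le0$. Hence there is a real root $s\le-2$.

In case (ii), $\alpha\varsigma=\beta$. Take $\ell=1-e^{\mathrm i\phi}$ with $\phi=2\pi/n$. As $n\to\infty$, one root is

$$s=-\gamma\ell-\frac{\sqrt C}\beta\gamma^2\ell^2+O(\phi^3).$$

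It satisfies

$$|1+s|^2=1+\gamma\phi^2\Big(\frac\gamma{\gamma^*}-1\Big)+O(\phi^3),$$

which exceeds $1$ for large $n$. ∎

### J. Proof of Proposition 1

Put $t=\lambda L$, $\ell=1-e^{2\pi\mathrm i/n}$ and $w=1-\gamma\ell$. On the corresponding Fourier mode of the first coordinate, (2) reads

$$x^+=w(x-\lambda y),\qquad y^+=w\big(y+L(x^+-x)\big).$$

The choices of $b$ and $X^0$ make the initial state arbitrary. So both roots of $(z-w)^2+tw^2(z-1)=0$ must lie in the open unit disk.

Let $\nu=\cot(\pi/n)$, so that $2/\ell=1+\mathrm i\nu$. The substitution $v=2\gamma/(z-1)+1+\mathrm i\nu$ turns the equation into

$$v^2-hv+h(1+\mathrm i\nu)=0,\qquad h=-\frac t{2\gamma}(1-2\gamma+\mathrm i\nu)^2.$$

Since $|z|<1$ implies $\operatorname{Re}(1/(z-1))<0$, both roots $v_1,v_2$ have real part less than $1$.

As $n\to\infty$, uniformly in $\gamma$ and $t$, the argument of $h=v_1+v_2$ tends to $0$, and that of $\varpi=v_1v_2=h(1+\mathrm i\nu)$ tends to $\pi/2$. For large $n$ we thus have $0<\operatorname{Re}h<2$, $|h|\le3$ and $|\operatorname{Re}v_j|<1$. Using $|v_j|\le|h|+\sqrt{|\varpi|}$,

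$$\tfrac12|\varpi|\le\operatorname{Im}\varpi\le|v_1|+|v_2|\le6+2\sqrt{|\varpi|}.$$

Hence $t\nu^3/(2\gamma)\le|\varpi|\le36$. ∎

### K. Proof of Proposition 2

We use the construction of [17] in the form given in [18, Lemma 3.1 and Section 4]. Let $t_1$ be a positive even integer and $t_2=2\lfloor\log_{8/7}(1/(3\varepsilon))\rfloor$. There is a function $\varphi=\varphi_0+\varphi_1$ on $\mathbb R^{t_1t_2}$ with these properties:

- $\varphi$ has minimum $0$, satisfies the PL condition with constant $1/(19708\,t_1)$, and has $\varphi(0)\le3t_1$.
- $\varphi(x)>6t_1\varepsilon$ whenever $x$ is supported on the first $t_1t_2/2$ coordinates.
- Each $\nabla\varphi_l$ is $19$-Lipschitz.
- If $x$ is supported on the first $j$ coordinates, then $\nabla\varphi_l(x)$ is supported on the first $j+1$ coordinates when $j\equiv l\pmod2$, and on the first $j$ otherwise.

Each $\varphi_l$ consists of one of the two quadratic parts in [18] and half of the separable part.

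Divide the cycle into four equal arcs. Give $\varphi_0$ to the agents of the first arc, $\varphi_1$ to those of the third, and the zero function to the rest. Then $f=\varphi/4$, and we can choose $t_1=\Theta(\kappa)$ so that the condition number is at most $\kappa$.

In each round, one common coin makes the compressor the identity with probability $\delta$ and zero otherwise. This compressor is contractive, with no absolute error.

Call the largest coordinate an agent has seen its *level*. Local computation raises level $j$ to $j+1$ only on the arc holding $\varphi_{j\bmod2}$. Each new level after the first must therefore wait for information to cross a separating arc, which takes at least $n/4$ successful rounds.

By Markov's inequality, with probability at least $1/2$ there are at most $2\delta K$ successes in $K$ rounds. On that event, all levels are at most $1+8\delta K/n$. If

$$K\le\frac n{8\delta}\Big(\frac{t_1t_2}2-1\Big),$$

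it follows that $\mathbb E[\varphi(x)]>3t_1\varepsilon\ge\varepsilon\varphi(0)$. This proves the bound.

Finally, $\nabla\varphi_1(0)=0$ and $\|\nabla\varphi_0(0)\|^2=\|\nabla\varphi(0)\|^2\le76\varphi(0)$. These instances thus have $\Phi_0^2=O(n)\,\Omega_o^0$ uniformly in $\varepsilon$, so the lower bound matches the third claim of Corollary 1 as $\varepsilon\to0$. ∎
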